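# The Coulomb Gas Rate Functions of the Jacobi Ensembles are Bounds at Every Matrix Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb gas method predicts the probability of rare spectral events in the limit of large matrices. We prove that for the Jacobi–MANOVA ensemble with $M_1,M_2\ge N$ its predictions for the extreme eigenvalues are also upper bounds for every finite $N$, with no prefactor and no error term, in the real and complex cases. For Dyson index $0<\beta\le2$, the probability that all eigenvalues lie in an arbitrary closed set is at most its Coulomb gas value. This fails for every $\beta>2$. In that range we prove a bound for intervals, with a gas of finitely many charges in place of the continuous one. For $\beta\ge1$, the rate functions for an eigenvalue outside the bulk are upper bounds as well. The results for $\beta\le2$ and $\beta\ge1$ pass to the Laguerre and Hermite ensembles and to the Tracy–Widom laws.

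## 1. Introduction

The Jacobi ensemble is the null model for multivariate analysis of variance, for canonical correlation analysis and for the comparison of two covariance matrices [2, 3]. It consists of the eigenvalues of $\mathcal W_1(\mathcal W_1+\mathcal W_2)^{-1}$, where the $\mathcal W_i$ are independent $N\times N$ Wishart matrices with $M_i\ge N$ degrees of freedom. Their joint density on $[0,1]^N$ is proportional to

$$
\prod_{i=1}^N\lambda_i^{\frac\beta2(M_1-N+1)-1}(1-\lambda_i)^{\frac\beta2(M_2-N+1)-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta , \tag{1}
$$

with $\beta=1,2,4$ for real, complex and quaternion entries. Throughout, $\beta>0$ and $M_1,M_2\ge N$ are arbitrary real numbers.

Ramli, Katzav and Pérez Castillo [1] applied the Coulomb gas method [5, 6] to this ensemble. Put $\alpha_i=M_i/N-1$. For a probability measure $\mu$ on $[0,1]$, define the action

$$
S[\mu]=-\iint\log|\lambda-\lambda'|\,d\mu\,d\mu+\int V\,d\mu,\qquad V(\lambda)=-\alpha_1\log\lambda-\alpha_2\log(1-\lambda).
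$$

For a closed set $K$, let $S(K)$ be the minimum of $S[\mu]$ over measures supported in $K$, and let $S_0=S([0,1])$. Let $P_N(K)$ be the probability that all eigenvalues lie in $K$. The method predicts $\log P_N(K)\approx-\frac\beta2N^2[S(K)-S_0]$ for large $N$.

In [1] this action is evaluated for $K=[\zeta_1,\zeta_2]$, together with the rates of order $N$ for an eigenvalue that leaves the bulk. The authors found good numerical agreement already at $N=5$ and proposed the formulas for use in multivariate statistics. Such a use needs a guarantee at the given matrix size, which an asymptotic formula does not provide.

Much is known in the limit. There are large deviation principles [7, 8] and expansions in $1/N$ [9, 10, 11], and the Tracy–Widom tails have recently been expanded for general $\beta$ [12].

At finite $N$, the inequalities of Ledoux [13] and Ledoux and Rider [14] have the correct scaling near the edge, with unspecified constants. For the Hermite and Laguerre ensembles, [15, 16] obtain the leading constants of the exponents up to a factor $1\pm\varepsilon$ in a range of moderate deviations. General concentration inequalities for log-gases lose a factor $e^{O(N\log N)}$ [17].

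The closest inequalities without any loss concern gases on homogeneous spaces. They are Szegő's inequality for the circular unitary ensemble [18], its extension to $\beta\le2$ [19], and Berman's inequalities on the sphere [20]. These bound exponential moments of linear statistics. At first order in the test function, such a bound forces the mean eigenvalue density to equal the equilibrium density. That equality is false for (1) in general, so a different argument is needed.

Our main result is that the Coulomb gas prediction is nevertheless a true inequality.

**Theorem 1.** *Let $0<\beta\le2$, $N\ge1$ and $M_1,M_2\ge N$. For every closed set $K\subset[0,1]$,*

$$
P_N(K)\le\exp\Big\{-\frac\beta2N^2\,[S(K)-S_0]\Big\}. \tag{2}
$$

For finite unions of nondegenerate intervals, the exponent in (2) is the true one as $N\to\infty$ with $\alpha_i$ fixed [7, 9]. Section 6.1 gives a case of equality for every $N$. It also shows that (2) fails for every $\beta>2$ and every $N$.

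For $\beta>2$ the continuous gas is replaced by a discrete one. For $0<y_1<\dots<y_n<1$ put

$$
E_n(y)=-\frac1{n^2}\Big[\sum_{i\ne j}\log|y_i-y_j|+(n\alpha_1+1)\sum_i\log y_i+(n\alpha_2+1)\sum_i\log(1-y_i)\Big].
$$

Let $S_n(K)$ be the minimum of $E_n$ over configurations in $K$.

**Theorem 2.** *Let $\beta>0$, $N\ge1$ and $M_1,M_2\ge N$. Let $n\ge1$ be an integer with $(\beta-2)n\le\beta N$. For every interval $K=[\zeta_1,\zeta_2]\subset[0,1]$ with $\zeta_1<\zeta_2$,*

$$
P_N(K)\le\exp\Big\{-\frac\beta2N^2\,[S_n(K)-S_n([0,1])]\Big\}.
$$

For quaternion matrices one may take $n=2N$. The choice $n=N$ is always allowed.

The third result concerns the opposite tails. The edges of the limiting spectrum are

$$
\zeta_\pm=\frac{\big(\sqrt{(1+\alpha_1)(1+\alpha_1+\alpha_2)}\pm\sqrt{1+\alpha_2}\big)^2}{(2+\alpha_1+\alpha_2)^2}.
$$

The rate function for an outlier at $\zeta$, obtained in [1, 11], is

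$$
\Phi(\zeta)=\frac{2+\alpha_1+\alpha_2}{2}\int_{J_\zeta}\frac{\sqrt{(x-\zeta_-)(x-\zeta_+)}}{x(1-x)}\,dx,
$$

where $J_\zeta=[\zeta_+,\zeta]$ if $\zeta\ge\zeta_+$ and $J_\zeta=[\zeta,\zeta_-]$ if $\zeta\le\zeta_-$.

**Theorem 3.** *Let $\beta\ge1$, $N\ge1$ and $M_1,M_2\ge N$. Then*

$$
\begin{aligned}
\mathrm{Prob}[\lambda_{\max}\ge\zeta]&\le \mathrm{Prob}[\lambda_{\max}\ge\zeta_+]\;e^{-\beta N\Phi(\zeta)},&&\zeta_+\le\zeta<1,\\
\mathrm{Prob}[\lambda_{\min}\le\zeta]&\le \mathrm{Prob}[\lambda_{\min}\le\zeta_-]\;e^{-\beta N\Phi(\zeta)},&&0<\zeta\le\zeta_- .
\end{aligned}
$$

Real and complex matrices satisfy the hypotheses of both Theorem 1 and Theorem 3. For them, all four rate functions of [1] and its two-wall formula are therefore bounds at every size.

The proofs use the loop equation [21, 10] at one real point outside the spectrum. There its quadratic term is a square, and for $\beta\le2$ its remaining term is nonnegative too. Combining loop equations with positivity is the principle of the matrix bootstrap [22]. The corresponding variation of the action is the Schiffer variation used for critical measures [23]. The new step is to place the pole at a minimum of the effective potential. The difference between the logarithms of the two sides of (2) then increases when the walls are moved, and a maximum principle completes the proof.

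Section 2 fixes notation and recalls some potential theory. Section 3 computes the effect of moving the walls. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 treats special cases and compares the bounds with exact results, and Section 7 concludes. Routine estimates and limits are in the appendices.

## 2. Jacobi ensembles: some preliminaries

We write

$$
\theta=\beta/2,\qquad \alpha=\alpha_1+\alpha_2,\qquad A=2+\alpha,
$$

and, for $0<x<1$,

$$
s=x(1-x),\qquad b=\alpha_1(1-x)-\alpha_2x=-sV'(x).
$$

Expanding both sides verifies that

$$
D(x):=\frac{b^2}{4}-(1+\alpha)s=\frac{A^2}{4}(x-\zeta_-)(x-\zeta_+). \tag{3}
$$

The one-particle weight in (1) is $e^{-\theta NV(\lambda)}[\lambda(1-\lambda)]^{\theta-1}$. The whole problem is invariant under $\lambda\to1-\lambda$, $\alpha_1\leftrightarrow\alpha_2$. We write $L_N=N^{-1}\sum_i\delta_{\lambda_i}$, and $\mathbb E_K$ for expectation conditioned on all eigenvalues lying in $K$.

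The action is lower semicontinuous for weak convergence. The effective potential of $\mu$ is the lower semicontinuous function

$$
U_\mu(x)=V(x)-2\int\log|x-\lambda|\,d\mu(\lambda).
$$

We use three standard facts [24, Sections I.1, I.3, II.3, IV.1].

**(P1)** If $K$ is closed and has positive length, then $S(K)$ is finite and has a unique minimizer $\mu_K$, which has no atoms. For some constant $\ell_K$, we have $U_{\mu_K}=\ell_K$ $\mu_K$-almost everywhere and $U_{\mu_K}\ge\ell_K$ Lebesgue-almost everywhere on $K$. If $U_{\mu_K}\ge\ell_K$ on all of $(0,1)$, then $S(K)=S_0$.

**(P2)** The unconstrained minimizer $\mu_0$ is Wachter's law [4], with density $\sqrt{-D}/(\pi s)$ on $[\zeta_-,\zeta_+]$. The function $U_{\mu_0}$ equals a constant $\ell_0$ on this interval and is at least $\ell_0$ elsewhere in $(0,1)$.

**(P3)** (Principle of domination.) Let $\mu$ be a probability measure on $[0,1]$. If $U_\mu\ge U_{\mu_0}+c$ on $[\zeta_-,\zeta_+]$, then the same inequality holds on $(0,1)$.

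## 3. Analytics: moving the walls

Let $K\subset[0,1]$ be closed with positive length, and fix $x\in(0,1)\setminus K$. On $K$ consider

$$
v_x(\lambda)=\frac{\lambda(1-\lambda)}{x-\lambda}=\frac{s}{x-\lambda}+\lambda+x-1,\qquad \varphi_t(\lambda)=\lambda+t\,v_x(\lambda).
$$

After $v_x$ is cut off smoothly near $x$, the map $\varphi_t$ is an increasing diffeomorphism of $[0,1]$ for small $t$. For $t>0$ it moves $K$ towards $x$. This is an infinitesimal step of a Loewner evolution that closes the gap containing $x$.

For a probability measure $\mu$ on $K$ define

$$
w_x[\mu]=s\int\frac{d\mu(\lambda)}{x-\lambda}+\frac b2=-\frac s2U_\mu'(x),\qquad
J_x[\mu]=\int\frac{\lambda(1-\lambda)}{(x-\lambda)^2}\,d\mu(\lambda)\ge0,
$$

and

$$
\Lambda_x[\mu]=\frac{w_x[\mu]^2-D(x)}{s}.
$$

The following identities are elementary:

$$
\frac{v_x(\lambda)-v_x(\lambda')}{\lambda-\lambda'}=\frac{s}{(x-\lambda)(x-\lambda')}+1,\qquad
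-v_x(\lambda)V'(\lambda)=\frac b{x-\lambda}+\alpha, \tag{4}
$$

$$
v_x'(\lambda)-\frac{1-2\lambda}{\lambda(1-\lambda)}v_x(\lambda)=\frac{\lambda(1-\lambda)}{(x-\lambda)^2},\qquad
\frac{d}{dx}\frac{s}{x-\lambda}=-\frac{\lambda(1-\lambda)}{(x-\lambda)^2}-1. \tag{5}
$$

From (3) and (4),

$$
\iint\frac{v_x(\lambda)-v_x(\lambda')}{\lambda-\lambda'}\,d\mu\,d\mu-\int v_xV'\,d\mu=\Lambda_x[\mu], \tag{6}
$$

where the quotient is read as $v_x'$ on the diagonal. From (5),

$$
\frac{d}{dx}w_x[\mu]=-J_x[\mu]-\frac A2. \tag{7}
$$

**Lemma 1.** *For every $\beta>0$,*

$$
\frac{1}{\theta N^2}\frac{d}{dt}\log P_N(\varphi_tK)\Big|_{t=0}=\mathbb E_K\Big[\Lambda_x[L_N]+\frac{1-\theta}{\theta N}J_x[L_N]\Big]. \tag{8}
$$

*Proof.* Substitute $\lambda_i\to\varphi_t(\lambda_i)$ in the integral of (1) over $(\varphi_tK)^N$. The functions $v_x/\lambda$ and $v_x/(1-\lambda)$ and the difference quotients of $v_x$ are bounded on $K$, so we may differentiate under the integral. The logarithmic derivative of the integrand is

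$$
\theta\sum_{i\ne j}\frac{v_x(\lambda_i)-v_x(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\Big[v_x'-\theta Nv_xV'+(\theta-1)\frac{1-2\lambda}{\lambda(1-\lambda)}v_x\Big](\lambda_i).
$$

Add the diagonal terms $\theta\sum_iv_x'(\lambda_i)$ to the first sum and subtract them from the second. By (5) and (6), the result is $\theta N^2\Lambda_x[L_N]+(1-\theta)NJ_x[L_N]$. ∎

The continuous gas satisfies the same identity, without the fluctuations and without $J_x$.

**Lemma 2.** *We have*

$$
\frac{d}{dt}S(\varphi_tK)\Big|_{t=0}=-\Lambda_x[\mu_K]. \tag{9}
$$

*Proof.* By (6) and the same boundedness,

$$
S[\varphi_{t*}\mu]=S[\mu]-t\Lambda_x[\mu]+O(t^2),
$$

uniformly over measures $\mu$ on $K$ of finite action. Let $\mu_t$ be the measure on $K$ whose image is $\mu_{\varphi_tK}$. Then

$$
S(K)-t\Lambda_x[\mu_t]+O(t^2)\le S(\varphi_tK)\le S(K)-t\Lambda_x[\mu_K]+O(t^2).
$$

Also $S[\mu_t]\to S(K)$. Lower semicontinuity and uniqueness of the minimizer give $\mu_t\to\mu_K$ weakly. Since $\Lambda_x$ is weakly continuous on measures on $K$, (9) follows. ∎

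It remains to choose the pole $x$.

**Lemma 3.** *Let $\alpha_1,\alpha_2>0$. Let $K$ be a finite union of nondegenerate closed intervals with $S(K)>S_0$. Then there is a point $x\in(0,1)\setminus K$ such that*

$$
w_x[\mu_K]=0\qquad\text{and}\qquad D(x)\le0 .
$$

*Proof.* Write $U=U_{\mu_K}$. Let $x$ minimize $U$ on $[\zeta_-,\zeta_+]$, which is a compact subset of $(0,1)$. Then $D(x)\le0$ by (3).

On this interval $U\ge U_{\mu_0}+U(x)-\ell_0$. By (P3) and (P2), $U\ge U(x)$ on all of $(0,1)$. Thus $x$ is a global minimizer of $U$.

Since $S(K)>S_0$, (P1) gives $U(x)<\ell_K$. On the other hand, $U\ge\ell_K$ at every point of $K\cap(0,1)$ (Appendix A). Hence $x\notin K$. The function $U$ is therefore smooth near $x$, and $U'(x)=0$. ∎

## 4. The constrained gas

### 4.1. Case 1: $\beta\le2$ and arbitrary sets

*Proof of Theorem 1.* Assume first that $\alpha_1,\alpha_2>0$, and set

$$
R(K)=\frac{\log P_N(K)}{\theta N^2}+S(K)-S_0 .
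$$

Fix an integer $k\ge1$ and a number $p\in(0,1)$. Let $\mathcal C$ be the family of sets

$$
K=\bigcup_{j=1}^k[a_j,b_j],\qquad 0\le a_1\le b_1\le\dots\le a_k\le b_k\le1,
$$

such that $P_N(K)\ge p$. The probability is continuous in the endpoints, so $\mathcal C$ is parametrized by a nonempty compact set. Each member has positive length. On $\mathcal C$, the function $S(K)$ is upper semicontinuous in the endpoints (Appendix A).

Consequently $R$ attains its maximum on $\mathcal C$ at some set $K$. Isolated points affect neither $P_N$ nor $S$, so we may assume that $K$ has none.

Suppose that $S(K)>S_0$, and take $x$ from Lemma 3. Then $\Lambda_x[\mu_K]=-D(x)/s$. Adding (8) and (9), we obtain

$$
\frac{d}{dt}R(\varphi_tK)\Big|_{t=0}=\frac1s\,\mathbb E_K\big[w_x[L_N]^2\big]+\frac{1-\theta}{\theta N}\,\mathbb E_KJ_x[L_N]>0. \tag{10}
$$

The second term is nonnegative because $\theta\le1$. The first is strictly positive because $w_x[L_N]$ is a nonconstant rational function of the eigenvalues.

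Since $D(x)\le0$, equation (8) also gives $\frac d{dt}\log P_N(\varphi_tK)>0$ at $t=0$. For small $t>0$, the set $\varphi_tK$ therefore belongs to $\mathcal C$ and has a larger value of $R$. This contradicts maximality.

It follows that $S(K)=S_0$ at the maximum. Hence

$$
\max_{\mathcal C}R=\frac{\log P_N(K)}{\theta N^2}\le0 .
$$

As $k$ and $p$ are arbitrary, (2) holds for all finite unions of nondegenerate closed intervals.

Now let $K$ be any nonempty closed set, and let $K_j$ be its closed $1/j$-neighbourhood in $[0,1]$. Each $K_j$ is a finite union of intervals, and $P_N(K)\le P_N(K_j)$. Every weak limit point of $\mu_{K_j}$ is supported in $K$, so $\liminf_jS(K_j)\ge S(K)$. This proves (2) for $K$.

Finally, if some $\alpha_i=0$, apply the result to $\alpha_i+\varepsilon$ and let $\varepsilon\downarrow0$. The probability is continuous in $\varepsilon$. Increasing $\alpha_i$ can only increase $S(K)$. Testing with the original $\mu_0$ shows that the perturbed $S_0$ exceeds the original one by $O(\varepsilon)$. ∎

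### 4.2. Case 2: any $\beta$ and two walls

For $\beta>2$ the term $J_x$ in (8) has the unfavourable sign. The discrete gas produces a term of the same kind, and Sturm's comparison argument allows the two to be matched.

*Proof of Theorem 2.* The function $E_n$ is strictly convex on ordered configurations and tends to $+\infty$ at the boundary of their domain. It therefore has a unique minimizer $y$ in each nondegenerate interval $K=[\zeta_1,\zeta_2]$. Let $\nu=n^{-1}\sum_i\delta_{y_i}$.

The computation in Lemma 1 and the argument of Lemma 2 give

$$
-\frac{d}{dt}S_n(\varphi_tK)\Big|_{t=0}=\Lambda_x[\nu]-\frac1nJ_x[\nu]. \tag{11}
$$

The assumption on $n$ says that $(1-\theta)/(\theta N)\ge-1/n$. Thus (8) implies

$$
\frac{1}{\theta N^2}\frac{d}{dt}\log P_N(\varphi_tK)\Big|_{t=0}\ge\mathbb E_K\Big[\Lambda_x[L_N]-\frac1nJ_x[L_N]\Big]. \tag{12}
$$

As before, let $K$ maximize the upper semicontinuous function

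$$
R_n(K)=\frac{\log P_N(K)}{\theta N^2}+S_n(K)-S_n([0,1])
$$

among intervals with $P_N(K)\ge p$. It suffices to show that $S_n(K)=S_n([0,1])$.

The optimality conditions for $y$ define two pressures $c_1,c_2\ge0$. The quantity $y_i(1-y_i)\,\partial E_n/\partial y_i$ equals $c_1$ if $y_i=\zeta_1$, equals $-c_2$ if $y_i=\zeta_2$, and vanishes otherwise. We put $c_j=0$ for a wall that no charge touches. If $c_1=c_2=0$, convexity shows that $y$ is the unconstrained minimizer, as required.

Otherwise, by symmetry, we may assume that $c_2\ge c_1$ and $c_2>0$. Then $y_n=\zeta_2<1$. For every $x\in(\zeta_2,1)$, the quantity (11) equals

$$
\frac{c_2}{x-\zeta_2}-\frac{c_1}{x-\zeta_1}\ge0. \tag{13}
$$

Write $w(x)=w_x[\nu]$ and $\bar w(x)=\mathbb E_Kw_x[L_N]$. By (7), (11), (12) and Jensen's inequality,

$$
\frac{d}{dt}R_n(\varphi_tK)\Big|_{t=0}\ge\frac{\bar w^2-w^2}{s}+\frac{\bar w'-w'}{n}. \tag{14}
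$$

We claim that the right side is positive for some $x\in(\zeta_2,1)$. Define

$$
\psi(x)=x^{n\alpha_1}(1-x)^{n\alpha_2}\prod_{i=1}^n(x-y_i)\;\exp\Big(n\,\mathbb E_K\!\int\log(x-\lambda)\,dL_N\Big).
$$

Then $\psi'/\psi=n(w+\bar w)/s$. If the claim were false, $(w-\bar w)\psi$ would be nondecreasing on $(\zeta_2,1)$.

As $x\uparrow1$, this product tends to zero, because $w-\bar w=O(s)$ and $\psi$ is bounded. As $x\downarrow\zeta_2$, dominated convergence gives

$$
(x-\zeta_2)(w-\bar w)\to\frac{\zeta_2(1-\zeta_2)}{n}>0.
$$

Moreover $\psi(x)/(x-\zeta_2)$ has a positive limit, since the one-eigenvalue density is bounded near $\zeta_2$. The product therefore starts at a positive value and ends at zero. This proves the claim.

For the value of $x$ so obtained, $R_n(\varphi_tK)$ has a positive derivative at $t=0$. By (13), so does $P_N(\varphi_tK)$. This contradicts the maximality of $K$. ∎

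### 4.3. Summary for the joint distribution of the extreme eigenvalues

For $0<\beta\le2$ and every $N$, we have proved

$$
\mathrm{Prob}[\lambda_{\min}\ge\zeta_1,\ \lambda_{\max}\le\zeta_2]\le e^{-\frac\beta2N^2[S([\zeta_1,\zeta_2])-S_0]}.
$$

The right side is the expression computed in [1]. Let $[\xi_1,\xi_2]$ be the support of the constrained gas, determined in the four cases of [1, Section 4], and put $\bar\xi_j=1-\xi_j$. The action found there is

$$
\begin{aligned}
S={}&-A\Big(\alpha_1\log\frac{\sqrt{\xi_1}+\sqrt{\xi_2}}2+\alpha_2\log\frac{\sqrt{\bar\xi_1}+\sqrt{\bar\xi_2}}2\Big)+\frac{\alpha_1^2}4\log(\xi_1\xi_2)+\frac{\alpha_2^2}4\log(\bar\xi_1\bar\xi_2)\\
&+\alpha_1\alpha_2\log\frac{\sqrt{\xi_2\bar\xi_1}+\sqrt{\xi_1\bar\xi_2}}2-\log\frac{\xi_2-\xi_1}4 .
\end{aligned}
$$

The value $S_0$ corresponds to $(\xi_1,\xi_2)=(\zeta_-,\zeta_+)$. For $\beta>2$, Theorem 2 gives a bound whose evaluation is a convex minimization in $\lfloor\beta N/(\beta-2)\rfloor$ variables.

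## 5. The other rate functions: eigenvalues outside the bulk

We now place the pole of $v_x$ at the largest eigenvalue itself. The loop equation becomes a differential inequality for its density.

*Proof of Theorem 3.* By symmetry it suffices to treat $\lambda_{\max}$. We may assume $\alpha_2>0$, since otherwise $\zeta_+=1$. Both sides are continuous in $\beta$, so we may also assume $\beta>1$.

Use the variable $y=\log\frac{x}{1-x}$, and write $\partial=d/dy=s\,d/dx$. Let $q$ be the density of $\log\frac{\lambda_{\max}}{1-\lambda_{\max}}$, and put $N'=N-1$. Up to a constant factor, $q=s^\theta r$, where

$$
r=\int_{(0,x)^{N'}}G\,d\lambda,
$$

$$
G=e^{-\theta NV(x)}\prod_{i=1}^{N'}(x-\lambda_i)^{2\theta}e^{-\theta NV(\lambda_i)}[\lambda_i(1-\lambda_i)]^{\theta-1}\prod_{i<j}|\lambda_i-\lambda_j|^{2\theta}.
$$

Since $\alpha_2>0$, we have $r\to0$ as $y\to\infty$.

**A differential inequality.** Set

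$$
W=\sum_{i=1}^{N'}\frac{s}{x-\lambda_i}+\frac{Nb}2,\qquad J=\sum_{i=1}^{N'}\frac{\lambda_i(1-\lambda_i)}{(x-\lambda_i)^2}.
$$

Then $\partial\log G=2\theta W$. By (5), $\partial W=-s(J+N'+N\alpha/2)$.

Because $2\theta>1$, both $G$ and $\partial G$ vanish when an eigenvalue reaches $x$, and $GJ$ is integrable. Thus $\partial r$ is locally absolutely continuous, and almost everywhere

$$
\partial^2r=\int G\,\big[4\theta^2W^2-2\theta sJ-\theta s(NA-2)\big]\,d\lambda. \tag{15}
$$

Next use

$$
\int_{(0,x)^{N'}}\sum_i\frac{\partial}{\partial\lambda_i}\big(v_x(\lambda_i)G\big)\,d\lambda=0.
$$

There are no boundary terms, since $v_x(\lambda_i)G$ vanishes at $\lambda_i=0$ and at $\lambda_i=x$. The computation is that of Lemma 1, with an additional term $-2\theta J$ from the factors $(x-\lambda_i)^{2\theta}$. After multiplication by $s$, it reads

$$
\int G\,\Big[\theta\Big(W^2-\frac{N^2b^2}4+sN'(N'+N\alpha)\Big)+(1-3\theta)sJ\Big]d\lambda=0. \tag{16}
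$$

Note that $N'(N'+N\alpha)=N^2(1+\alpha)-(NA-1)$. Eliminating $W^2$ between (15) and (16), and using (3), gives

$$
\partial^2r=(4\theta^2N^2D+Cs)\,r+6\theta(2\theta-1)\,s\int GJ\,d\lambda,
$$

where

$$
C=4\theta^2(NA-1)-\theta(NA-2)\ge0 .
$$

For $x>\zeta_+$ define

$$
h=2\theta N\sqrt D=\theta NA\sqrt{(x-\zeta_-)(x-\zeta_+)}.
$$

Since $2\theta>1$, we conclude that

$$
\partial^2r\ge(h^2+Cs)\,r. \tag{17}
$$

**Comparison.** Let $g=\partial\log s^\theta=\theta(1-2x)$, and put $\chi=h+\max(g,0)$. We check that, almost everywhere on $x>\zeta_+$,

$$
\chi^2-\partial\chi\le h^2+Cs. \tag{18}
$$

We have $h\le\theta NAx$ and $\partial h\ge\theta NAs$. For $x>1/2$ we have $\chi=h$, so (18) is immediate.

Suppose that $\zeta_+<x<1/2$. Then

$$
2gh\le2\theta^2NAs,\qquad g^2=\theta^2(1-4s),\qquad \partial g=-2\theta s,
$$

and hence

$$
\chi^2-\partial\chi\le h^2+\theta^2(2NAs+1-4s)-\theta(NA-2)s .
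$$

By (3),

$$
\zeta_+\ge\frac{\zeta_++\zeta_-}2=\frac{\alpha_1\alpha+2+2\alpha}{A^2}\ge\frac1A .
$$

Therefore $2NAs\ge NAx\ge1$, and (18) follows.

Put $\Omega=\partial r+\chi r$. By (17) and (18), $\partial\Omega\ge\chi\Omega$ on $x>\zeta_+$. If $\Omega$ were positive at one point, it would remain bounded below by a positive constant from then on. Since $\chi$ is bounded and $r\to0$, the derivative $\partial r$ would eventually be bounded below by a positive constant. This is incompatible with $r\to0$. Hence $\Omega\le0$, and

$$
\partial\log q=g+\partial\log r\le-h .
$$

Let $y_+$ and $y$ correspond to $\zeta_+$ and $\zeta$. Since $h$ is increasing, for every $u\ge0$,

$$
q(y+u)\le q(y_++u)\exp\Big(-\int_{y_++u}^{y+u}h\Big)\le q(y_++u)\exp\Big(-\int_{y_+}^{y}h\Big).
$$

The last integral equals $\beta N\Phi(\zeta)$. Integrating over $u\ge0$ proves the theorem. ∎

For real data with $M_1,M_2\ge N$, it follows that $e^{-N\Phi(\lambda_{\max})}$ is a valid conservative $p$-value for Roy's largest root test at every sample size. The $p$-value is taken to be $1$ when $\lambda_{\max}\le\zeta_+$.

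## 6. Special cases and comparison with exact results

### 6.1. Square matrices, equality, and the threshold $\beta=2$

For $M_1=M_2=N$ we have $S(K)=-\log\operatorname{cap}K$, where $\operatorname{cap}$ is logarithmic capacity. Theorem 1 becomes

$$
P_N(K)\le(4\operatorname{cap}K)^{\beta N^2/2},\qquad 0<\beta\le2 .
$$

The case $N=1$, $\beta=2$ is Pólya's inequality $|K|\le4\operatorname{cap}K$ [25].

As a check with a disconnected set, take $N=2$, $\beta=2$ and $K=[0,a]\cup[1-a,1]$, with $a\le1/2$. Direct integration gives $P_2(K)=4a^2(3-6a+4a^2)$. The bound is $16a^2(1-a)^2$, which is larger by $4a^2(1-2a)$.

Now take $M_1=N$, any $M_2\ge N$, and $K=[\varepsilon,1]$. Rescaling $1-\lambda$ shows that the right side of (2) is $(1-\varepsilon)^{\theta NM_2}$.

- For $\beta=2$, the same rescaling of (1) gives $P_N(K)=(1-\varepsilon)^{NM_2}$. Equality therefore holds for every $N$.
- For $\beta>2$, the weight near zero is of order $\lambda^{\theta-1}$, so $P_N(K)=1-O(\varepsilon^\theta)$ with $\theta>1$. This exceeds $(1-\varepsilon)^{\theta NM_2}$ for small $\varepsilon$. Thus (2) fails for every $\beta>2$ and every $N$.

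### 6.2. Laguerre and Hermite ensembles

Consider the densities proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ times the following one-particle weights, with $M\ge N$.

| Ensemble | Weight | $V(\lambda)$ | Edges | $2\Phi'(x)$ above the bulk |
|---|---|---|---|---|
| Laguerre | $\lambda^{\theta(M-N+1)-1}e^{-\theta N\lambda}$ | $\lambda-(\frac MN-1)\log\lambda$ | $\zeta_\pm=(\sqrt{M/N}\pm1)^2$ | $\sqrt{(x-\zeta_-)(x-\zeta_+)}/x$ |
| Hermite | $e^{-\theta N\lambda^2/2}$ | $\lambda^2/2$ | $\zeta_\pm=\pm2$ | $\sqrt{x^2-4}$ |

**Corollary.** *For these ensembles and every $N$, the inequality (2) holds for all closed sets when $0<\beta\le2$. The inequalities of Theorem 3 hold when $\beta\ge1$.*

The proof is in Appendix B. By Johansson's identity [26], the complex Laguerre case bounds both tails of exponential last passage percolation on every finite rectangle.

In the Hermite case, for all $N\ge1$ and $t\ge0$,

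$$
\begin{aligned}
\mathrm{Prob}[\lambda_{\max}\le2-t]&\le\exp\Big\{-\beta N^2\Big(\frac{t^3}{24}-\frac{t^4}{256}\Big)\Big\},&&0<\beta\le2,\\
\mathrm{Prob}[\lambda_{\max}\ge2+t]&\le\exp\Big\{-\frac23\beta Nt^{3/2}\Big\},&&\beta\ge1 .
\end{aligned} \tag{19}
$$

The second line follows from the corollary and $\sqrt{x^2-4}\ge2\sqrt{x-2}$.

For the first line, repeat Lemma 1 with $K=(-\infty,\zeta]$, $x>\zeta$ and $v_x(\lambda)=1/(x-\lambda)$. With $m=\int dL_N/(x-\lambda)$, it gives

$$
\frac1{x-\zeta}\frac{d}{d\zeta}\log P_N(K)=\mathbb E_K\Big[\theta N^2(m^2-xm+1)+\sum_i\frac{1-\theta}{(x-\lambda_i)^2}\Big]\ge\theta N^2\Big(1-\frac{x^2}4\Big).
$$

Take $\zeta=2-u$ and $x=2-u/2$, and integrate over $0<u<t$.

Ramírez, Rider and Virág [27] proved that $N^{2/3}(\lambda_{\max}-2)$ converges in law to a Tracy–Widom variable $TW_\beta$. Hence (19) gives, for every $u\ge0$,

$$
\mathrm{Prob}[TW_\beta\le-u]\le e^{-\beta u^3/24}\quad(0<\beta\le2),\qquad
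\mathrm{Prob}[TW_\beta\ge u]\le e^{-\frac23\beta u^{3/2}}\quad(\beta\ge1).
$$

Finally, the Hermite action of a half-line is $S([0,\infty))-S_0=\frac12\log3$ [5]. For $\beta\le2$ and every $N$, the probability that all eigenvalues are positive is therefore at most $3^{-\beta N^2/4}$. For $\beta=2$, the exact values are ratios of Hankel determinants of Gaussian moments, and they are close to this bound even for very small matrices.

| $N$ | Exact probability | Bound $3^{-N^2/2}$ |
|---|---|---|
| 1 | $1/2$ | $0.577$ |
| 2 | $\frac14-\frac1{2\pi}\approx0.0908$ | $0.111$ |
| 3 | $\frac18-\frac3{8\pi}\approx0.00563$ | $0.00713$ |

## 7. Summary and conclusions

For real and complex Jacobi matrices with $M_1,M_2\ge N$, the rate functions of [1] bound the corresponding probabilities at every matrix size. The bound for confined spectra holds for arbitrary closed sets, and $\beta\le2$ is the exact range in which it holds for all parameters. For larger $\beta$, a discrete gas gives a bound for intervals.

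We have not proved lower bounds at finite $N$, nor a version of Theorem 2 for disconnected sets. We also do not know whether $\beta\ge1$ is necessary in Theorem 3.

For $\beta\le2$ and finite unions of nondegenerate intervals, Theorem 1 and the large deviation asymptotics show that $-N^{-2}\log P_N(K)$ converges to its infimum when $\alpha_i$ is fixed. It would be interesting to know whether this sequence is monotone in $N$, as Fekete's sequence for the transfinite diameter is.

## Appendix A. Two facts about the constrained action

**The variational inequality holds everywhere on $K$.** Let $K$ be a finite union of nondegenerate closed intervals, and let $c\in K\cap(0,1)$. For small $\varepsilon$, there is an interval $I_\varepsilon\subset K$ of length $\varepsilon$ with endpoint $c$. Considering separately $|c-\lambda|\ge2\varepsilon$ and $|c-\lambda|<2\varepsilon$, we get

$$
0\le-\frac1\varepsilon\int_{I_\varepsilon}\log|u-\lambda|\,du\le-\log|c-\lambda|+1+\log4 .
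$$

If $U_{\mu_K}(c)$ is finite, dominated convergence shows that it is the limit of the averages of $U_{\mu_K}$ over $I_\varepsilon$. These averages are at least $\ell_K$ by (P1). If $U_{\mu_K}(c)=+\infty$, there is nothing to prove.

**Upper semicontinuity.** Let the endpoints of $K^{(m)}$ converge to those of a set $K$ of positive length. The endpoints divide $[0,1]$ into $2k+1$ consecutive pieces. Define $T_m$ by mapping each piece of positive length for $K$ affinely and increasingly onto the corresponding piece for $K^{(m)}$.

Given $\varepsilon>0$, for large $m$ all slopes of $T_m$ are at least $1-\varepsilon$, and its jumps are upward. Away from finitely many points,

$$
|T_m\lambda-T_m\lambda'|\ge(1-\varepsilon)|\lambda-\lambda'|,\qquad T_m\lambda\ge(1-\varepsilon)\lambda,\qquad 1-T_m\lambda\ge(1-\varepsilon)(1-\lambda).
$$

Using the image of $\mu_K$ as a test measure gives

$$
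S(K^{(m)})\le S(K)-(1+\alpha)\log(1-\varepsilon).
$$

For intervals, applying the affine map from $K$ to $K^{(m)}$ to the minimizing configuration proves upper semicontinuity of $S_n$ in the same way.

## Appendix B. The Laguerre and Hermite limits

For the Laguerre ensemble, fix $M_1=M$, put $\lambda=X/\alpha_2$, and let $\alpha_2\to\infty$. For the Hermite ensemble, put $\alpha_1=\alpha_2=\gamma$ and $\lambda=\frac12+X/\sqrt{8\gamma}$, and let $\gamma\to\infty$.

Up to additive constants, which cancel in $S(K)-S_0$, the potentials in the variable $X$ are

$$
-\alpha_1\log X-\alpha_2\log(1-X/\alpha_2)\qquad\text{and}\qquad-\gamma\log\big(1-X^2/(2\gamma)\big).
$$

Each is at least its limit, namely $X-\alpha_1\log X$ or $X^2/2$. The difference tends to zero uniformly on bounded sets.

The constrained Jacobi action is therefore at least the limiting constrained action. Testing with the compactly supported limiting equilibrium measure shows that the unconstrained actions converge. At fixed $N$, the eigenvalue densities converge in $L^1$ by dominated convergence. Thus (2) passes to the limit.

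The edges $\zeta_\pm$ and the explicit integrals defining $\Phi$ converge under the same substitutions. Theorem 3 therefore passes to the limit as well. ∎
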